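# Optimal Inter-group Separation for Clustering with Relaxed Size Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-linkage maximizes the minimum spanning tree spacing of a clustering, but it gives no control over the sizes of the groups. Laber and Murtinho studied this criterion when each of the $k$ groups must have at least $L$ points. They obtained an $O(\log k)$-approximation whose groups may have only about $L/2$ points, and they asked whether a constant factor is possible.

Here, we show that with groups of half the size nothing needs to be lost. We give an $O(n^2)$-time algorithm whose groups have more than $L/2$ points and whose spacing is at least the *optimum* for minimum size $L$. The algorithm also handles a maximum size, again relaxed by a factor of two. When the groups are required to have equal sizes, a single relaxed clustering matches every feasible one on every edge of the spanning tree. This statement becomes false if one more point per group is demanded.

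We also prove that a substantial relaxation is unavoidable. Unless $P=NP$, there is no approximation scheme that keeps $2L/3+1$ points per group, even for points on a line. In particular, with a hard constraint the problem is polynomial for $L\le 2$ and APX-hard for every fixed $L\ge 3$.

## 1 Introduction

A good clustering should keep its groups apart, and in many applications it should also avoid tiny or giant groups. The first goal alone is well understood. Single-linkage maximizes the smallest distance between two groups, called the minimum spacing (Min-Sp) [Kleinberg and Tardos, 2006, Chap. 4.7]. It also maximizes the cost of the minimum spanning tree that connects the groups, called the MST spacing (MST-Sp) [Laber and Murtinho, 2023]. However, it often does so by isolating a few outliers.

Laber and Murtinho [2023] therefore proposed to optimize these criteria over $(k,L)$-clusterings, that is, partitions of $n$ points into $k$ groups with at least $L$ points each. In their terminology, a $(\beta,\gamma)$-approximation returns a $(k,\lfloor\beta L\rfloor)$-clustering whose value is at least $\gamma$ times that of the best $(k,L)$-clustering.

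For Min-Sp they gave a $(1-\epsilon,1)$-approximation. For MST-Sp they gave a $(\rho(1-\epsilon)/2,\,1/H_{k-1})$-approximation, where $\rho=\min\{n/(kL),2\}$ and $H_{k-1}=\Theta(\log k)$. Their main open question is whether the logarithmic factor can be made constant. The difficulty is that Min-Sp depends on one distance scale, while MST-Sp depends on all scales, and a separation made at one scale may obstruct those at the others.

**Our Results.** Our first result removes the loss in MST-Sp altogether (Theorem 4.1). In $O(n^2)$ time, the cost of single-linkage itself, we find $k$ groups with at least $\lfloor L/2\rfloor+1$ points each whose MST-Sp is at least that of every $(k,L)$-clustering. This is a $(1/2,1)$-approximation. If a maximum size $U$ is also imposed, we match the corresponding optimum with groups of at most $2U$ points.

The algorithm rests on a structural result (Theorem 3.4). Take any $k$-clustering with sizes in $[L,U]$. We show that one can delete $k-1$ edges of the single-linkage *dendrogram* so that the resulting groups have sizes in $(L/2,2U]$ and, for every $i$, the $i$-th cheapest edge of their MST is at least as long as in the given clustering.

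When $n=kL$, the same deletion works against all $(k,L)$-clusterings at once (Corollary 3.5). Thus, the edge-by-edge optimality of single-linkage survives under a balance constraint. The size $\lfloor L/2\rfloor+1$ is the exact threshold for this property (Proposition 3.6).

Our second result shows that the $(1-\epsilon,1)$ guarantee for Min-Sp has no counterpart for MST-Sp (Theorem 4.4). There is an absolute constant $\epsilon_0>0$ such that, unless $P=NP$, no $(\beta,1-\epsilon_0)$-approximation exists for any $\beta>2/3$. The following table summarizes the two results.

| Points required per output group | MST-Sp relative to the best $(k,L)$-clustering |
|---|---|
| at most $L/2+1$ | the optimum is matched in $O(n^2)$ time |
| at least $2L/3+1$ | no approximation scheme unless $P=NP$, even on a line |

We do not settle the range between these two bounds.

**Related Work.** The closest work is that of Laber and Murtinho [2023]. When $\rho>1$, their algorithm can guarantee larger groups than ours, at the price of the logarithmic loss. They also proved that, under a hard size constraint, factors slightly above $(k-2)/(k-1)$ are NP-hard to achieve. In that reduction $k$ grows with the instance, so it does not exclude an approximation scheme. It also does not cover relaxed sizes.

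Several practical methods modify single-linkage to avoid small groups, among them HDBSCAN [Campello et al., 2013], Genie [Gagolewski et al., 2016] and Lumbermark [Gagolewski, 2026]. We know of no guarantee for them under the criteria studied here. The last two delete edges of a spanning tree of the data. This differs from deleting edges of the dendrogram: if the spanning tree is a star, each deletion from it creates a singleton. Minimum sizes have also been studied for intra-group criteria [Aggarwal et al., 2010] and for finding large well-separated subsets of a point set [Har-Peled and Rogge, 2021].

Partitions of the leaves of a tree obtained by deleting edges are known in phylogenetics as convex characters; see, e.g., Kelk et al. [2021]. Dynamic programming for size-constrained tree partitioning is classical [Lukes, 1974]. The proof of Lemma 3.3 tracks attainable residual weights with bounded gaps, an idea close to the interval technique of Ito et al. [2012]. Our contribution is to show that these restricted partitions dominate arbitrary clusterings. In the hardness proof, the use of a code to represent a bounded-degree graph in logarithmic dimension follows Trevisan [2000]. Here, each coordinate of the code becomes a distance scale.

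**Potential Applications.** Folds for cross-validation should have comparable sizes, and similar examples should not fall into different folds. Corollary 3.5 gives folds within a factor of two of the ideal size that are, at every distance threshold, at least as well separated as in any equal split. The upper bound on sizes matters here, since a lower bound alone allows one fold to absorb much of the data.

## 2 Preliminaries

Let $\mathcal X$ be a set of $n$ points with a symmetric non-negative function $\mathrm{dist}$. We assume neither the triangle inequality nor distinct distances. A $k$-clustering, with $k\ge2$, is a partition of $\mathcal X$ into $k$ non-empty groups. It is a $(k,L,U)$-clustering if all groups have between $L$ and $U$ points. We omit $U$ when $U=\infty$.

The spacing of two groups is the smallest distance between a point of one and a point of the other. Let $G_{\mathcal C}$ be the complete graph on the groups of $\mathcal C$, weighted by spacing. Let $w_1(\mathcal C)\le\dots\le w_{k-1}(\mathcal C)$ be the edge weights of an MST of $G_{\mathcal C}$. Then
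$$\text{Min-Sp}(\mathcal C)=w_1(\mathcal C),\qquad \text{MST-Sp}(\mathcal C)=\sum_{i=1}^{k-1}w_i(\mathcal C).$$
We say that $\mathcal C$ *dominates* another $k$-clustering $\mathcal C'$ if $w_i(\mathcal C)\ge w_i(\mathcal C')$ for all $i$.

For $t\ge0$, let $c_t(\mathcal C)$ be the number of components of $G_{\mathcal C}$ after all edges of weight greater than $t$ are removed. By Kruskal's algorithm, $c_t(\mathcal C)-1=|\{i: w_i(\mathcal C)>t\}|$. Hence, $\mathcal C$ dominates $\mathcal C'$ if and only if $c_t(\mathcal C)\ge c_t(\mathcal C')$ for all $t$. Moreover,
$$\text{MST-Sp}(\mathcal C)=\int_0^\infty (c_t(\mathcal C)-1)\,dt. \tag{1}$$

**Single-Linkage.** Start from singletons and repeatedly merge two sets of minimum spacing, breaking ties arbitrarily. The merges form a rooted binary tree $T$, the dendrogram. It can be built in $O(n^2)$ time from an MST of the points [Gower and Ross, 1969]. We identify each node of $T$ with the set of points below it.

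The height $h(A)$ of a node $A$ is the spacing of its two children, or $0$ if $A$ is a leaf. Let $\Delta=h(\mathcal X)$. For a non-root node let $\lambda(A)=h(\mathrm{parent}(A))-h(A)\ge0$, and let $\lambda(\mathcal X)=0$. For $0\le t<\Delta$, the nodes in
$$\mathcal P_t=\{A\neq\mathcal X : h(A)\le t<h(\mathrm{parent}(A))\}$$
are the components of the graph that joins points at distance at most $t$. For $t\ge\Delta$ that graph is connected, so $c_t(\mathcal C)=1$.

The *incidence graph* of $\mathcal C$ at level $t$ is the bipartite graph that joins a group $C\in\mathcal C$ to a node $A\in\mathcal P_t$ whenever they intersect. It has exactly $c_t(\mathcal C)$ components. Indeed, two groups with spacing at most $t$ meet a common node. Conversely, two groups that meet a common node are linked by a chain of points with steps of length at most $t$.

**Convex clusterings.** Let $S$ be a set of nodes of $T$. The *group of* $A\in S$ consists of the points of $A$ that lie in no smaller member of $S$. If $S$ contains the root, has $k$ members and all its groups are non-empty, these groups form a $k$-clustering, which we call *convex*. Equivalently, we delete the edges of $T$ above the $k-1$ non-root members of $S$ and group the leaves by component.

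## 3 Relating arbitrary and convex clusterings

We show that every clustering is dominated by a convex one with comparable sizes. Let $m_{\mathcal C}(A)$ be the number of groups of $\mathcal C$ that meet the node $A$. The first lemma says that a clustering is well separated if these numbers are small.

**Lemma 3.1.** *For every $k$-clustering $\mathcal C$ and every $0\le t<\Delta$,*
$$c_t(\mathcal C)\ \ge\ k-\sum_{A\in\mathcal P_t}\bigl(m_{\mathcal C}(A)-1\bigr).$$

*Proof.* The incidence graph has $k+|\mathcal P_t|$ vertices and $\sum_{A\in\mathcal P_t}m_{\mathcal C}(A)$ edges. The number of components of a graph is at least its number of vertices minus its number of edges. ∎

This bound can be far from tight for an optimal clustering, whose incidence graph may have many cycles. We obtain an upper bound of the same form by counting groups fractionally. Given positive weights $\omega$ on the points, write $\omega(A)=\sum_{x\in A}\omega(x)$ and
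$$q(A)=\lceil\omega(A)\rceil-1,\qquad f(A)=\omega(A)-q(A)\in(0,1].$$

**Lemma 3.2.** *Let $\mathcal C^*$ be a $k$-clustering, and give weight $\omega(x)=1/|C|$ to each point $x$ of each group $C\in\mathcal C^*$. Then $q(A)+1\le m_{\mathcal C^*}(A)$ for every node $A$. Moreover, for every $0\le t<\Delta$,*
$$c_t(\mathcal C^*)\ \le\ k-\sum_{A\in\mathcal P_t}q(A).$$

*Proof.* Every group has weight $1$, so $A$ meets at least $\lceil\omega(A)\rceil$ groups.

Now consider a component of the incidence graph with $j$ groups and with nodes $A_1,\dots,A_s$. These groups and these nodes cover the same points, so $\sum_i\omega(A_i)=j$. Each $q(A_i)$ is an integer strictly smaller than $\omega(A_i)$, so $\sum_i q(A_i)\le j-1$. Adding over all components gives $\sum_{A\in\mathcal P_t}q(A)\le k-c_t(\mathcal C^*)$. ∎

It remains to find a clustering with $m_{\mathcal C}(A)-1\le q(A)$ at all nodes simultaneously. This is the only step in which the sizes are relaxed.

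**Lemma 3.3.** *Let $\omega:\mathcal X\to(0,1]$ have total weight $k$. There is a convex $k$-clustering $\mathcal C$ such that every group has weight in $(1/2,2]$ and $m_{\mathcal C}(A)\le q(A)+1$ for every node $A$. Given $\omega$, it can be found in polynomial time.*

*Proof.* Let $S$ be a set of nodes contained in a node $A$, possibly including $A$. We say that $S$ is *good for $A$* if

- (a) $|S|=q(A)$;
- (b) the group of each member of $S$ has weight in $(1/2,2]$;
- (c) each node $D\subseteq A$ properly contains at most $q(D)$ members of $S$.

The *residue* of $S$ in $A$ is the weight of the points of $A$ that lie in no member of $S$.

A sequence of numbers $r_0,\dots,r_p$ is a *walk across $y$* if $r_0\le y\le r_p$ and $r_{i+1}\le r_i+1$ for all $i$. We use the following observation:
$$\text{a walk across } y\in(1/2,2] \text{ has a term in } (1/2,2]. \tag{2}$$
To see this, take the first term greater than $1/2$, which exists because $r_p\ge y$. Either it is $r_0\le y\le2$, or it is at most $1/2+1$.

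We claim that every node $A$ has a sequence of at most $|A|$ good sets whose residues form a walk across $f(A)$. The proof is by induction. If $A$ is a leaf, then $q(A)=0$, and the empty set is good with residue $f(A)$.

Let $A$ have children $B$ and $B'$, with $f(B)\ge f(B')$. Let $S_0,\dots,S_p$ and $S'_0,\dots,S'_{p'}$ be their sequences. Consider
$$S_0\cup S'_0,\ \dots,\ S_p\cup S'_0,\ S_p\cup S'_1,\ \dots,\ S_p\cup S'_{p'}. \tag{3}$$
These sets have $q(B)+q(B')\le q(A)$ members and satisfy (b) and (c). Residues add, so their residues in $A$ form a walk across $f(B)+f(B')$. We have two cases.

*Case 1) $f(B)+f(B')\le1$.* Then $q(A)=q(B)+q(B')$ and $f(A)=f(B)+f(B')$. Hence, (3) is the required sequence.

*Case 2) $f(B)+f(B')>1$.* Then
$$q(A)=q(B)+q(B')+1,\qquad f(A)=f(B)+f(B')-1\le f(B'),\qquad f(B)>1/2 .$$
By (2), some set $R$ in (3) has residue in $(1/2,2]$. Also by (2), the residue of some $S_i$ in $B$ lies in $(1/2,2]$. In particular, $B\notin S_i$. We take the sequence
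$$R\cup\{A\},\quad S_i\cup\{B\}\cup S'_0,\quad\dots,\quad S_i\cup\{B\}\cup S'_{p'}.$$
Each of these sets has $q(A)$ members. The added node, $A$ or $B$, receives a group of weight in $(1/2,2]$, and no other group changes. Condition (c) holds at $A$ because of (a). It is inherited at every smaller node, since such a node properly contains neither $A$ nor $B$. Thus, all these sets are good for $A$.

Their residues are $0$, followed by the residues of $S'_0,\dots,S'_{p'}$ in $B'$. The first step is at most $f(B')\le1$, and the last term is at least $f(B')\ge f(A)$. Hence, they form a walk across $f(A)$.

In both cases the sequence has at most $|A|$ sets. This proves the claim, and the construction takes polynomial time.

At the root we have $q(\mathcal X)=k-1$ and $f(\mathcal X)=1$. By (2), some good set $S$ has residue in $(1/2,2]$. Then $S\cup\{\mathcal X\}$ defines a convex $k$-clustering with the required weights. A group that meets a node $D$ is the group of a member properly contained in $D$, or of the smallest member that contains $D$. By (c), there are at most $q(D)+1$ such groups. ∎

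The three lemmas combine as follows.

**Theorem 3.4.** *For every $(k,L,U)$-clustering $\mathcal C^*$ there is a convex $(k,\lfloor L/2\rfloor+1,2U)$-clustering $\mathcal C$ that dominates it. Moreover, $m_{\mathcal C}(A)\le m_{\mathcal C^*}(A)$ for every node $A$, and for every $0\le t<\Delta$,*
$$c_t(\mathcal C^*)\ \le\ k-\sum_{A\in\mathcal P_t}\bigl(m_{\mathcal C}(A)-1\bigr)\ \le\ c_t(\mathcal C). \tag{4}$$

*Proof.* Apply Lemma 3.3 to the weights of Lemma 3.2. Each point has weight between $1/U$ and $1/L$, so a group of weight in $(1/2,2]$ has more than $L/2$ and at most $2U$ points. Since $m_{\mathcal C}(A)\le q(A)+1$, Lemma 3.2 gives both $m_{\mathcal C}(A)\le m_{\mathcal C^*}(A)$ and the first inequality of (4). The second inequality is Lemma 3.1. Domination follows from (4). ∎

When $n=kL$, all $(k,L)$-clusterings induce the same weights $\omega\equiv1/L$. The construction then does not depend on $\mathcal C^*$, which gives the next result.

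**Corollary 3.5.** *If $n=kL$, one can find in polynomial time a single $(k,\lfloor L/2\rfloor+1,2L)$-clustering that dominates every $(k,L)$-clustering.*

This clustering matches the optimum of Min-Sp, of MST-Sp and of every other non-decreasing function of $(w_1,\dots,w_{k-1})$, all at once. Its minimum size cannot be increased, even if we allow non-convex clusterings and unlimited time.

**Proposition 3.6.** *Let $\lfloor L/2\rfloor+2\le\ell\le L$. There is a metric instance with $n=kL$ in which no $(k,\ell)$-clustering dominates all $(k,L)$-clusterings.*

*Proof.* Let $k=L$ and $s=L-\ell+1$. The instance has a set $Y$, made of $L$ blocks with $\ell-1$ points each, and sets $Z_1,\dots,Z_s$ with $L$ points each. Thus, $n=L^2$. Points in the same block are at distance $1$. Other pairs inside $Y$, and pairs inside the same $Z_i$, are at distance $2$. All remaining pairs are at distance $3$.

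Completing each block with one point from each $Z_i$ gives a $(k,L)$-clustering with $c_1=k$. Taking the sets $Z_i$ and dividing $Y$ into $\ell-1$ equal parts gives a $(k,L)$-clustering with $c_2=s+1$.

A clustering that dominates both splits no block, and each of its groups lies inside $Y$ or inside one $Z_i$. Suppose that its groups have at least $\ell$ points. Then each $Z_i$ holds one group, and each group in $Y$ needs at least two blocks. The number of groups is at most $s+\lfloor L/2\rfloor\le s+\ell-2=k-1$, which is a contradiction. ∎

The set $Y$ alone, with $k=\ell-1$, shows that the minimum size in Theorem 3.4 is also tight. Its blocks are nodes of $T$ with fewer than $\ell$ points, so a convex clustering with minimum size $\ell$ cannot split them. Such a clustering has at most $\lfloor L/2\rfloor<k$ groups.

## 4 Optimizing under size constraints

### 4.1 Groups of half the size

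In general, the weights of Lemma 3.2 depend on an optimal clustering, which we do not know. We avoid them by searching over all convex clusterings. Define the *fragmentation* of $\mathcal C$ as
$$\mathrm{Frag}(\mathcal C)=\sum_{A\in T}\lambda(A)\bigl(m_{\mathcal C}(A)-1\bigr)=\int_0^\Delta\sum_{A\in\mathcal P_t}\bigl(m_{\mathcal C}(A)-1\bigr)\,dt .$$

Algorithm 1 minimizes this quantity by dynamic programming. For each node $A$, its tables are indexed by the number $j$ of nodes selected inside $A$ and the number $r$ of points of $A$ that they leave uncovered. All entries start at $\infty$. To *update* an entry with a value means to keep the smaller of the two. The expression $[r>0]$ equals $1$ if $r>0$ and $0$ otherwise.

**Algorithm 1** `CutDendrogram`$(\mathcal X;\mathrm{dist};k;L;U)$

```
 1  ℓ ← ⌊L/2⌋ + 1;  build the dendrogram T
 2  for each node A of T, children before parents, do
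 3      if A is a leaf then Pre_A[0,1] ← 0
 4      else, with B and B' the children of A,
 5          for all finite Post_B[j,r], Post_B'[j',r'] with r + r' ≤ 2U do
 6              update Pre_A[j+j', r+r'] with Post_B[j,r] + Post_B'[j',r']
 7      for each finite Pre_A[j,r] do
 8          update Post_A[j,r] with Pre_A[j,r] + λ(A)(j + [r>0] − 1)   // skip A
 9          if r ≥ ℓ then
10              update Post_A[j+1,0] with Pre_A[j,r] + λ(A) j          // select A
11  trace back a smallest entry Pre_X[k−1,r] with r ≥ ℓ, and select the root
12  return the groups of the selected nodes
```

When $U=\infty$, the index $r+r'$ in line 6 is replaced by $\min\{r+r',\ell\}$.

**Theorem 4.1.** *Suppose that a $(k,L,U)$-clustering exists. Algorithm 1 returns a $(k,\lfloor L/2\rfloor+1,2U)$-clustering $\mathcal A$ such that*
$$\text{MST-Sp}(\mathcal A)\ \ge\ \text{MST-Sp}(\mathcal C^*)$$
*for every $(k,L,U)$-clustering $\mathcal C^*$. It runs in $O(n^2)$ time if $U=\infty$, and in $O(n^2(U/L)^2)$ time otherwise.*

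*Proof.* We first show that $\mathcal A$ has minimum fragmentation among the convex $(k,\ell,2U)$-clusterings.

Let $S$ define such a clustering and fix a node $A$. Let $j$ be the number of members of $S$ contained in $A$, and let $r$ be the number of points of $A$ that they leave uncovered. These $r$ points all belong to one group, that of the lowest selected node above $A$. Therefore $r\le2U$ and $m(A)=j+[r>0]$. The choices made inside $A$ affect the rest of the solution only through $(j,r)$.

By induction on $T$, the entry $\mathrm{Post}_A[j,r]$ is thus the minimum of $\sum_{D\subseteq A}\lambda(D)(m(D)-1)$ over all selections inside $A$ that have parameters $(j,r)$ and whose groups have sizes in $[\ell,2U]$. The entry $\mathrm{Pre}_A[j,r]$ is the same minimum with $A$ itself excluded from both the selection and the sum. Since $\lambda(\mathcal X)=0$, line 11 finds the minimum fragmentation. If $U=\infty$, the value of $r$ matters only through the tests $r>0$ and $r\ge\ell$, so truncating it at $\ell$ is harmless.

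Now let $\mathcal C$ be the convex clustering that Theorem 3.4 associates with $\mathcal C^*$. It is one of the candidates, so the algorithm succeeds and $\mathrm{Frag}(\mathcal A)\le\mathrm{Frag}(\mathcal C)$. Integrating Lemma 3.1 and the first inequality of (4), and using (1), we get
$$\text{MST-Sp}(\mathcal A)\ \ge\ (k-1)\Delta-\mathrm{Frag}(\mathcal A)\ \ge\ (k-1)\Delta-\mathrm{Frag}(\mathcal C)\ \ge\ \text{MST-Sp}(\mathcal C^*).$$

For the running time, let $b=\ell$ if $U=\infty$ and $b=2U$ otherwise. If $|A|<\ell$, each table of $A$ has one finite entry. Otherwise, it has at most $(|A|/\ell+1)(b+1)\le4|A|b/\ell$ finite entries. A node with children $B$ and $B'$ therefore takes $O(|B||B'|(b/\ell)^2)$ time. The products $|B||B'|$ add up to $\binom n2$, because each pair of points is counted at its lowest common ancestor. ∎

The same algorithm handles a whole family of inter-group criteria.

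**Corollary 4.2.** *Let $\phi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be non-decreasing. When Algorithm 1 is run on $\phi\circ\mathrm{dist}$, the guarantee of Theorem 4.1 holds for the criterion $\sum_i\phi(w_i(\mathcal C))$.*

*Proof.* Applying $\phi$ to the distances applies $\phi$ to every spacing, and an MST of $G_{\mathcal C}$ remains an MST. Hence, the criterion is MST-Sp for the new distances. ∎

Without size constraints, single-linkage is also optimal for an intra-group criterion, the total length of the MSTs of its groups. Our algorithm keeps a version of this property. The *path-based distance* between two points is the height of their lowest common ancestor in $T$. Let $\mathrm{Intra}(\mathcal C)$ be the total length of the MSTs of the groups of $\mathcal C$ under this distance.

**Corollary 4.3.** *The clustering $\mathcal A$ of Theorem 4.1 also satisfies $\mathrm{Intra}(\mathcal A)\le\mathrm{Intra}(\mathcal C^*)$ for every $(k,L,U)$-clustering $\mathcal C^*$.*

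*Proof.* At threshold $t$, a group has one component for each node of $\mathcal P_t$ that it meets. As in (1), every $k$-clustering $\mathcal C'$ satisfies
$$\mathrm{Intra}(\mathcal C')=\int_0^\Delta\Bigl(\sum_{A\in\mathcal P_t}m_{\mathcal C'}(A)-k\Bigr)dt=\mathrm{Frag}(\mathcal C')+\int_0^\Delta(|\mathcal P_t|-k)\,dt .$$
The last term does not depend on the clustering. With $\mathcal C$ as in Theorem 3.4, we have $\mathrm{Frag}(\mathcal A)\le\mathrm{Frag}(\mathcal C)\le\mathrm{Frag}(\mathcal C^*)$. ∎

### 4.2 Groups of more than two thirds of the size

One might hope that a slower algorithm could come arbitrarily close to the optimum with groups of $(1-\epsilon)L$ points. The next theorem rules this out. It is proved in Appendix A.

**Theorem 4.4.** *There is an absolute constant $\epsilon_0>0$ with the following property. Fix integers $L$ and $\ell$ with $2L/3+1\le\ell\le L$. Given $n=kL$ distinct points on the real line and a number $\tau$, it is NP-hard to distinguish between these two cases:*

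1. *some $(k,L)$-clustering has MST-Sp at least $\tau$;*
2. *every $(k,\ell)$-clustering has MST-Sp smaller than $(1-\epsilon_0)\tau$.*

The reduction uses pieces of two sizes. A large and a small piece together have $L$ points, but neither one large piece nor two small ones reach $\ell$. Hence, a part of the data that is separated at the top scale loses value at each lower scale where it has an excess of small pieces. With $O(\log n)$ scales, these balance conditions can encode independent sets in a graph.

**Corollary 4.5.** *Unless $P=NP$, MST-Sp has no polynomial-time $(\beta,1-\epsilon_0)$-approximation for any $\beta\in(2/3,1]$. With a hard minimum size $L$, maximizing MST-Sp takes $O(n^2)$ time if $L\le2$, and it is NP-hard to approximate within a factor $1-\epsilon_0$ for every fixed $L\ge3$.*

*Proof.* For the first statement, choose $L$ with $\lfloor\beta L\rfloor\ge2L/3+1$ and apply Theorem 4.4 with $\ell=\lfloor\beta L\rfloor$. If $L\le2$, then $\lfloor L/2\rfloor+1=L$, so Theorem 4.1 involves no relaxation. If $L\ge3$, then Theorem 4.4 applies with $\ell=L$. ∎

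## 5 Final Remarks

Relaxing the group sizes by a factor of two suffices to match the optimal MST spacing, and the solution is obtained by deleting edges of the single-linkage dendrogram. Relaxing the minimum size by any fixed factor smaller than $3/2$ does not even suffice for an approximation scheme, unless $P=NP$.

Our study is theoretical, and we have not evaluated the algorithm on data. Also, the cohesion guarantee of Corollary 4.3 concerns the path-based distance. As with single-linkage, the groups may have large diameter under the original distance.

The main open question is the complexity of MST-Sp for $1/2<\beta\le2/3$. The remark after Proposition 3.6 shows that an algorithm for this range would have to use non-convex clusterings.

## References

G. Aggarwal, R. Panigrahy, T. Feder, D. Thomas, K. Kenthapadi, S. Khuller and A. Zhu. Achieving anonymity via clustering. *ACM Transactions on Algorithms*, 6(3), 2010.

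P. Berman and M. Karpinski. On some tighter inapproximability results. In *ICALP*, 1999.

R. J. G. B. Campello, D. Moulavi and J. Sander. Density-based clustering based on hierarchical density estimates. In *PAKDD*, 2013.

M. Gagolewski. Lumbermark: resistant clustering by chopping up mutual reachability minimum spanning trees. arXiv:2604.07143, 2026.

M. Gagolewski, M. Bartoszuk and A. Cena. Genie: a new, fast, and outlier-resistant hierarchical clustering algorithm. *Information Sciences*, 363, 2016.

J. C. Gower and G. J. S. Ross. Minimum spanning trees and single linkage cluster analysis. *Applied Statistics*, 18(1), 1969.

S. Har-Peled and J. Rogge. On clusters that are separated but large. arXiv:2106.05363, 2021.

T. Ito, T. Nishizeki, M. Schröder, T. Uno and X. Zhou. Partitioning a weighted tree into subtrees with weights in a given range. *Algorithmica*, 62, 2012.

S. Kelk, R. Meuwese and S. Wagner. Convex characters, algorithms and matchings. arXiv:2111.12632, 2021.

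J. Kleinberg and É. Tardos. *Algorithm Design*. Addison-Wesley, 2006.

E. S. Laber and L. Murtinho. Optimization of inter-group criteria for clustering with minimum size constraints. In *NeurIPS*, 2023. arXiv:2401.07091.

J. A. Lukes. Efficient algorithm for the partitioning of trees. *IBM Journal of Research and Development*, 18(3), 1974.

L. Trevisan. When Hamming meets Euclid: the approximability of geometric TSP and Steiner tree. *SIAM Journal on Computing*, 30(2), 2000.

## A Proof of Theorem 4.4

Let $\alpha(\Gamma)$ be the size of a largest independent set of a graph $\Gamma$. We reduce from the following gap problem.

**Theorem A.1** [Berman and Karpinski, 1999]. *There is a constant $\delta\in(0,1)$ for which the following is NP-hard. Given a graph $\Gamma=(V,E)$ with $N$ vertices and maximum degree at most $3$, and an integer $s\le N$, distinguish $\alpha(\Gamma)\ge s$ from $\alpha(\Gamma)\le s-\delta N$.*

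We assume $N\ge2$ and set
$$g=\lceil12/\delta\rceil,\qquad \eta=\frac1{6g},\qquad d=\lceil2\eta^{-2}\ln(4N)\rceil,\qquad W=\frac d{24}.$$
Note that $d=O(\log N)$ and $d\ge72g^2\ge144/\delta$.

### A.1 The instance

**The code.** We choose vectors $\sigma_e\in\{-1,1\}^d$, one for each $e\in E$, such that
$$|\langle\sigma_e,\sigma_{e'}\rangle|\le\eta d\qquad\text{for } e\ne e'. \tag{5}$$
By Hoeffding's inequality, each chosen vector rules out at most a fraction $2\exp(-\eta^2d/2)\le1/(2N)$ of $\{-1,1\}^d$. Since $|E|\le3N/2$, the vectors can be chosen greedily. There are $2^d=N^{O(1)}$ candidates, so this takes deterministic polynomial time.

**The items.** Let $I=V\cup E\cup\{*\}$, so that $|I|\le3N$. With $\mathbf 1_e$ denoting a unit vector of $\mathbb Z^E$, define
$$z_e=\mathbf 1_e\ \ (e\in E),\qquad z_v=-\sum_{e\ni v}\mathbf 1_e\ \ (v\in V),\qquad z_*=\sum_{e\in E}\mathbf 1_e .$$
For $i\in I$, let $p_i=\sum_e z_i(e)\,\sigma_e\in\mathbb Z^d$ and $M_i=\|z_i\|_1$. Every coordinate of $p_i$ has absolute value at most $M_i$. Let $M=\sum_iM_i=4|E|\le6N$.

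For $K\subseteq I$, write $z_K=\sum_{i\in K}z_i$ and $p_K=\sum_{i\in K}p_i$. We have $z_I=0$, and hence $p_I=0$.

**The points.** A *large piece* has $\ell-1$ points and a *small piece* has $L-\ell+1$ points. One of each gives exactly $L$ points. The hypothesis $3\ell\ge2L+3$ says that two small pieces have fewer than $\ell$ points in total.

Each item $i$ has a *region*, which consists of a *base* with $L$ points and some pieces. Each piece has a *rank* in $\{1,\dots,d\}$. The numbers of large and small pieces of rank at most $j$ in the region of $i$ are, respectively,
$$a_{ij}=3^j\bigl(2M_i+p_i(j)\bigr),\qquad b_{ij}=3^j\cdot2M_i .$$
Both are non-negative and non-decreasing in $j$, since $3^jM_i\le a_{ij}\le3^{j+1}M_i$. Moreover,
$$\sum_ia_{ij}=\sum_ib_{ij}=2M3^j .$$
Thus, the number of points is $n=kL$, where $k=|I|+2M3^d=N^{O(1)}$.

**The positions.** Define
$$t_{d+1}=3^{-d},\qquad t_j=t_{j+1}+3^{-j}\ \ (1\le j\le d),\qquad t_0=t_1+W .$$
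Consecutive points of a piece or of a base are at distance $t_{d+1}$. In each region we place the base first, followed by the pieces in non-increasing order of rank, with a gap of length $t_j$ before each piece of rank $j$. Consecutive regions are separated by gaps of length $t_0$.

For $t\in[t_1,t_0)$, the members of $\mathcal P_t$ are the regions. For $t\in[t_{j+1},t_j)$ with $1\le j\le d$, they are the pieces of rank at most $j$ and one *head* per region, which consists of the rest of that region. We call the interval $[t_{j+1},t_j)$ *level $j$*, and we write $c^{(j)}$ for the value of $c_t(\mathcal C)$ on it.

For $t<t_{d+1}$, we have $c_t(\mathcal C)=k$. By (1), every $k$-clustering satisfies
$$\text{MST-Sp}(\mathcal C)=W\bigl(c^{(0)}-1\bigr)+\sum_{j=1}^d3^{-j}\bigl(c^{(j)}-1\bigr)+(k-1)3^{-d}. \tag{6}$$

We set $\tau_0=2Md+(k-1)3^{-d}$ and $\tau=\tau_0+Ws$. Since $(k-1)3^{-d}\le|I|+2M\le15N$, we have
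$$\tau\le12dN+15N+dN/24\le13dN. \tag{7}$$

### A.2 The case $\alpha(\Gamma)\ge s$

Take an independent set with $s$ vertices. Each of them, together with its incident edges, forms a class of items, and these classes are disjoint. The remaining items, which include $*$, form one more class.

All $s+1$ classes $K$ satisfy $z_K=0$, and so $p_K=0$. Hence, for each rank, the regions of a class contain equally many large and small pieces of that rank. We pair these pieces into groups and make each base a group of its own. This is a $(k,L)$-clustering.

No group meets two classes, so $c^{(0)}\ge s+1$. At level $j\ge1$, each of the $2M3^j$ pairs of rank at most $j$ is a component by itself, and the heads lie in other components. Thus, $c^{(j)}\ge2M3^j+1$. By (6), the MST-Sp of this clustering is at least $\tau$.

### A.3 The case $\alpha(\Gamma)\le s-\delta N$

Let $\mathcal C$ be any $(k,\ell)$-clustering. The components of its incidence graph at level $0$ partition $I$ into $c^{(0)}$ classes. Every component at a level $j\ge1$ lies within the regions of one class.

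Fix $j\ge1$. At most $|I|$ components contain a head. Each of the others is a union of pieces of rank at most $j$. It contains a whole group, so it has at least $\ell$ points. Therefore it has at least two pieces, and at least three if none of them is large.

If a class has $a$ large and $b$ small pieces of rank at most $j$, the number of its components without a head is thus at most
$$\min\Bigl\{\frac{a+b}2,\ \frac{2a+b}3\Bigr\}=\frac{a+b}2-\frac{\max\{b-a,0\}}6 .$$
For a class $K$ we have $b-a=-3^jp_K(j)$. Since $\sum_Kp_K(j)=0$, we also have $\sum_K\max\{-p_K(j),0\}=\frac12\sum_K|p_K(j)|$. Adding over the classes gives
$$c^{(j)}\ \le\ |I|+3^j\Bigl(2M-\frac1{12}\sum_K|p_K(j)|\Bigr).$$
Substituting into (6), we obtain
$$\text{MST-Sp}(\mathcal C)\ \le\ \tau_0+\frac{|I|}2+W\bigl(c^{(0)}-1\bigr)-\frac1{12}\sum_K\|p_K\|_1 . \tag{8}$$

Exactly $c^{(0)}-1$ classes do not contain $*$. We divide them into three types.

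*Type 1) $|K|>g$.* There are at most $|I|/g\le\delta N/4$ such classes.

*Type 2) $|K|\le g$ and $z_K=0$.* For each edge $e$, the number of its endpoints in $K$ is $1$ if $e\in K$, and $0$ otherwise. So $K$ contains a vertex, and it contains all edges incident to that vertex. Pick one vertex from each class of this type. No two of them are adjacent, since the edge between them would belong to two classes. Hence, there are at most $\alpha(\Gamma)$ such classes.

*Type 3) $|K|\le g$ and $z_K\ne0$.* Since $*\notin K$, we have $\|z_K\|_1\le3g$. Choose $e$ with $z_K(e)\ne0$. By (5),
$$\|p_K\|_1\ \ge\ |\langle p_K,\sigma_e\rangle|\ \ge\ d-3g\eta d\ =\ \frac d2\ =\ 12W .$$
Thus, the net contribution of such a class to (8) is not positive.

Finally, $d\ge144/\delta$ gives $|I|/2\le3N/2\le W\delta N/4$. It follows from (8) and (7) that
$$\text{MST-Sp}(\mathcal C)\ \le\ \tau_0+W\Bigl(\alpha(\Gamma)+\frac{\delta N}2\Bigr)\ \le\ \tau-\frac{\delta dN}{48}\ \le\ \Bigl(1-\frac\delta{624}\Bigr)\tau .$$
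The theorem holds with $\epsilon_0=\delta/625$. ∎
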